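# Risk-averse Online Learning: Mixture Gaps and Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $K$ arms and adversarial losses, where performance is a risk measure of the empirical distribution of the losses incurred. Vanishing regret is known to fail for some criteria of this kind, which leaves open how close a learner can come to the best arm. We answer this question up to an absolute constant, for every $K$ and for a class containing all continuous spectral risk measures and the usual $f$-divergence robust risks. The answer is the *mixture gap* $\kappa_K$: the largest factor by which a mixture of $K$ distributions can be riskier than its riskiest component. No policy has a competitive ratio below $\kappa_K$, even with full information. A log-barrier policy achieves $32\kappa_K$ with bandit feedback against an adaptive adversary. For spectral risk measures we reduce $\kappa_K$ to an explicit finite-dimensional supremum. With full information, the optimal ratio lies between $2-\alpha$ and $2$ for conditional value-at-risk at level $\alpha$, has order $K^{1-s}$ for the proportional hazard transform with exponent $s$, and equals $K$ in the worst case.

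## 1 Introduction

In adversarial online learning, a learner that selects one of $K$ arms in each of $T$ rounds can match the average loss of the best arm. An average, however, says little about the worst rounds. A service judged by its slowest requests, or a portfolio judged by its worst days, calls for a risk measure of the whole empirical loss distribution.

Even-Dar, Kearns, and Wortman [1] showed that regret need not vanish for the Sharpe ratio and the mean-variance criterion. Cassel, Mannor, and Zeevi [2] developed a general theory for i.i.d. losses and left its adversarial extension open. We address the quantitative form of this problem: *given a risk measure, by what factor must the learner's risk exceed that of the best arm?*

**Spectral Risk Measures.** Our main examples are defined by a continuous, nondecreasing, concave function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. For a loss distribution $F$ with tail $\bar F(y)\triangleq F((y,\infty))$, the spectral risk [3] is

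$$\rho_h(F)\triangleq\int_0^\infty h\big(\bar F(y)\big)\,\mathrm dy. \tag{1}$$

The choice $h(u)=\min\{u/\alpha,1\}$ gives the conditional value-at-risk $\mathrm{CVaR}_\alpha$, the average of the worst $\alpha$ fraction of losses. The choice $h(u)=u^s$, with $s\in(0,1)$, gives the proportional hazard transform (PHT).

**Mixture Gap.** For a risk measure $\rho$, define

$$\kappa_K\triangleq\sup\ \frac{\rho\big(\sum_{i=1}^K p_iF_i\big)}{\max_{i}\rho(F_i)}. \tag{2}$$

The supremum is over probability vectors $p$ and distributions $F_1,\dots,F_K$ on $[0,1]$, not all concentrated at $0$. For the mean, $\kappa_K=1$.

**Example 1 (CVaR).** Let one arm always lose $b\in(0,1)$. Let another lose $1$ with probability $\alpha b$ and $0$ otherwise. Both have $\mathrm{CVaR}_\alpha$ equal to $b$. Their mixture with weights $(\alpha,1-\alpha)$ has risk $b[1+(1-\alpha)(1-b)]$. Letting $b\to0$ shows that $\kappa_2\ge2-\alpha$.

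**Technical Challenges.** An adversary can force the learner to incur any prescribed mixture, so $\kappa_K$ is a lower bound. Matching it raises two difficulties.

- *Measuring progress:* Risk is not a sum over rounds. The cost of a loss depends on losses that have not yet occurred.
- *Limiting the number of components:* The gap (2) controls mixtures of only $K$ distributions. The learner's entire history must therefore split into $O(K)$ low-risk pieces, however often the arms change their behavior.

### 1.1 Literature Review

**Risk-sensitive Learning.** Most guarantees concern stochastic arms [2, 5]. In that setting, Tatlı et al. [6] show that every strictly concave $h$ admits arms of equal value whose mixture has a strictly larger value. Our hard instances are quantitative versions of this construction. For adversarial data, [1] gives impossibility results and positive results for modified criteria, while [7] keeps the empirical CVaR below a prescribed target.

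Our results differ in two respects. *Objective:* We keep the original criterion and compare with the best arm, whose risk is unknown. *Guarantees:* Our upper and lower bounds match up to an absolute constant for each risk measure and each $K$. We know of no earlier characterization of this kind.

**Global and Vector Costs.** Even-Dar et al. [8] obtain vanishing regret for certain convex functions of cumulative losses. Mannor, Perchet, and Stoltz [9] study relaxed benchmarks when the best action in hindsight cannot be matched. For norms of a $d$-dimensional load, [10, 11] give competitive ratios polylogarithmic in $d$. Those objectives are convex in the accumulated vector, whereas (1) is concave in the accumulated histogram. Treating each round as a coordinate restores convexity, but makes $d=T$.

**Techniques.** We use log-barrier sampling, which gives small-loss bounds for bandits [12], and the standard doubling of a budget. Our adversary resembles those for uniform metrical task systems [13]. The constant $2$ for CVaR has the same rent-or-buy origin as in [14]. Section 5 uses the shrinking dartboard coupling of [15].

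### 1.2 Contributions

*Optimal Competitive Ratio.* We prove that the optimal ratio lies in $[\kappa_K,32\kappa_K]$. This holds for full and bandit feedback, and for oblivious and adaptive adversaries. The algorithm accesses $\rho$ only through one evaluation per round.

*Explicit Ratios.* We give an exact formula for $\kappa_K$ for every spectral risk measure. We also obtain sharp constants for the worst-case risk measure and for CVaR as $\alpha\to0$.

*Expected Risk.* If the risk is averaged over the learner's random choices and the adversary is oblivious, the full-information ratio improves to $O(\kappa_{\lceil\log_2K\rceil})$. This is tight for the PHT.

Section 2 sets up the model, Section 3 describes the algorithm, and Section 4 states the main guarantees. Section 5 treats expected risk. All proofs are in the appendices.

## 2 Risk-averse Online Learning Framework

**Online Model.** There are $K\ge2$ arms and a known horizon $T$. In round $t$, the adversary fixes $\ell_t\in[0,1]^K$. The learner, without seeing $\ell_t$, draws an arm $I_t\in[K]$ and incurs $x_t\triangleq\ell_t(I_t)$. It then observes $\ell_t$ under *full information*, or only $x_t$ under *bandit feedback*. An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary may use the earlier actions.

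**Risk of a Sequence.** For a nonnegative vector $\mathbf v$, let $\rho(\mathbf v)$ be the risk of its empirical distribution. The learner's risk is $\rho(\mathbf x)$, and the benchmark is

$$\mathrm{OPT}\triangleq\min_{i\in[K]}\rho(\boldsymbol\ell^i),\qquad \boldsymbol\ell^i\triangleq(\ell_1(i),\dots,\ell_T(i)).$$

For $S\subseteq[T]$, the vector $\mathbf x_S$ is $\mathbf x$ with the coordinates outside $S$ set to zero. Logarithms are natural unless a base is shown.

**Competitive Ratio.** A ratio $c$ is *achievable* if there are policies, one for each horizon, such that for every $\varepsilon>0$,

$$\lim_{T\to\infty}\ \sup_{\text{adversary}}\ \mathbb P\big(\rho(\mathbf x)>c\cdot\mathrm{OPT}+\varepsilon\big)=0. \tag{3}$$

Let $\mathrm{CR}_K$ be the infimum of the achievable ratios. For the mean and $c=1$, condition (3) is the usual no-regret property.

**Technical Assumptions.** The functional $\rho$ is defined on bounded nonnegative random variables and depends only on their laws. Let $h(u)$ be the risk of a Bernoulli variable with mean $\min\{u,1\}$, which agrees with the notation in (1). We assume the following.

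- **(A1)** $\rho$ is monotone, positively homogeneous, and subadditive, and $\rho(1)=1$.
- **(A2)** $h(u)\to0$ as $u\to0$.
- **(A3)** $\rho(aF+(1-a)G)\ge\min\{\rho(F),\rho(G)\}$ for all distributions $F,G$ and all $a\in[0,1]$.

Every coherent risk measure [16] satisfies (A1). Spectral risk measures are coherent [3], and they satisfy (A3) because (1) is concave in $F$.

Another example is the robust risk $\sup\{\mathbb E_Q[X]:D_f(Q\|F)\le r\}$ [17] with superlinear $f$, such as the Kullback–Leibler or $\chi^2$ divergence. Superlinearity gives (A2), and joint convexity of $D_f$ gives (A3).

By (A1), we have $1\le\kappa_K\le K$, $h(1/T)\ge1/T$, and $\rho(\mathbf x_S)\le h(|S|/T)$.

**Lemma 1 (Stability).** *Assume (A1). Let $F$ and $G$ be distributions on $[0,1]$, and let $u\ge0$. If $\bar F(j/n)\le\bar G(j/n)+u$ for $j=0,\dots,n-1$, then*

$$\rho(F)\le\rho(G)+h(u)+1/n.$$

*Proof.* See Appendix A. ∎

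Appending fewer than $K$ rounds of zero losses changes each tail by at most $K/T$, and hence each risk by at most $h(K/T)$. We may therefore assume that $T$ is divisible by any given integer $k\le K$.

## 3 Algorithm Design

The **B**lock **L**og-**B**arrier (BLB) algorithm runs in phases. Each phase tests a budget $b$ as a guess for $\mathrm{OPT}$.

**Forming Blocks.** Call $S\subseteq[T]$ a *$(B,b)$-block* if $|S|\le B$ and the losses $(x_t)_{t\in S}$, padded with zeros to length $B$, have risk at most $b$. Blocks connect the learner's risk to the mixture gap.

**Lemma 2 (Packing).** *Assume (A1) and let $T=kB$. If $S$ is a disjoint union of $n$ sets that are $(B,b)$-blocks, then*

$$\rho(\mathbf x_S)\le\lceil n/k\rceil\cdot\min\{\kappa_k,\ 1+\log_2T\}\cdot b.$$

*Proof.* See Appendix A. ∎

BLB uses $B=T/K$ and stores the losses it observes from each arm in a separate buffer. A buffer is emptied when it is full or when its padded risk exceeds $b$. We call the second event an *alarm*.

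**Scoring the Arms.** Each arm has a score $m_i$. An alarm on an arm that is being sampled with probability $p$ adds $1/(Kp)$ to its score. Thus an alarm counts for more when the arm is rarely sampled. With high probability, a score of $2$ certifies that the arm's risk is at least $b-o(1)$, and the arm is then removed for the rest of the phase.

**Algorithm 1: BLB**

1. Set $B=T/K$ and $b=1/T$.
2. Start a phase with active set $A=[K]$, scores $m_i=0$, and empty buffers.
3. In each round $t\le T$, do the following.
   - Find the unique $\lambda<\min_{i\in A}m_i$ with $\sum_{i\in A}(m_i-\lambda)^{-1}=K$. Set $z_i=m_i-\lambda$.
   - Draw $I=I_t\in A$ with probabilities $p_t(i)=1/(Kz_i)$. Append $x_t$ to the buffer of $I$.
   - If this buffer, padded with zeros to length $B$, has risk greater than $b$, raise an alarm: empty the buffer, set $m_I\leftarrow m_I+z_I$, and remove $I$ from $A$ if $m_I\ge2$.
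   - Otherwise, empty the buffer if it has $B$ entries.
   - If $A=\emptyset$, double $b$ and start a new phase as in step 2.

**Discussion.** With log-barrier probabilities, the product $p_t(i)z_i$ equals $1/K$ for every active arm. Consequently, every alarm advances a potential function by at least a fixed amount, and a phase has only $O(K)$ alarms. The algorithm does not need to know $\kappa_K$.

## 4 Competitive Analysis

**Theorem 1 (Lower Bound).** *Under (A1) and (A2), $\mathrm{CR}_K\ge\kappa_K$, even with full information and an oblivious adversary.*

*Proof.* See Appendix B. ∎

**Proof sketch.** Arm $i$ draws its losses from $F_i$ until it has been selected about $p_iT$ times, and then always loses $1$. The learner's loss distribution is therefore at least as bad as $\sum_ip_iF_i$. Some arm never exhausts its quota, and that arm has risk about $\rho(F_i)$.

**Theorem 2 (BLB).** *Assume (A1)–(A3), let $K$ divide $T$, and set $\kappa\triangleq\min\{\kappa_K,1+\log_2T\}$. For every adaptive adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, BLB satisfies*

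$$\rho(\mathbf x)\le32\,\kappa\cdot\mathrm{OPT}+65\,\kappa\cdot h\!\left(\frac{11K\log(KT/\delta)}{T}\right). \tag{4}$$

*Proof.* See Appendix C. ∎

**Proof sketch.** Apart from its alarm rounds, a phase consists of at most $8K$ blocks. By Lemma 2, these have total risk at most $8\kappa b$. When an arm is removed, a mixture of its alarm buffers has risk greater than $b$ by (A3). Importance weighting shows that this mixture is nearly dominated by the arm's own loss distribution. Hence the budget stops doubling by the time it reaches about $2\,\mathrm{OPT}$.

Taking $\delta=1/T$ gives our main result.

**Corollary 1 (Optimal Ratio).** *Under (A1)–(A3), for either type of feedback and either type of adversary,*

$$\kappa_K\le\mathrm{CR}_K\le32\,\kappa_K.$$

Some additive term in (4) is necessary under bandit feedback. If a uniformly chosen arm always loses $0$ and the others always lose $1$, then $\mathrm{OPT}=0$, while $\rho(\mathbf x)\ge h(\lfloor K/2\rfloor/T)$ with probability at least $1/2$. The definition of $\kappa$ also shows that large ratios can appear only at exponentially long horizons.

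**Ratios for Important Cases.** For spectral risk measures, two-point distributions suffice in (2).

**Theorem 3 (Mixture Gap of a Spectral Risk).** *For the risk measure (1),*

$$\kappa_K=\sup\ \sum_{i=1}^K\frac{h(\sigma_i)-h(\sigma_{i-1})}{h(u_i)},\qquad \sigma_i\triangleq\sum_{j\le i}p_ju_j, \tag{5}$$

*where the supremum is over probability vectors $p$ and $0<u_1\le\dots\le u_K\le1$. In particular, $\kappa_K$ is as listed in Table 1.*

*Proof.* See Appendix D. ∎

**Proposition 1 (Sharper Constants).** *With full information and an adaptive adversary, $\mathrm{CR}_K\le K$ under (A1) and (A2). For $\mathrm{CVaR}_\alpha$, $\mathrm{CR}_K\le2$.*

*Proof.* See Appendix E. ∎

**Table 1.** Mixture gaps and optimal full-information ratios. The constants in $\Theta(\cdot)$ are absolute.

| Risk measure | $h(u)$ | $\kappa_K$ | $\mathrm{CR}_K$ |
|---|---|---|---|
| $\mathrm{CVaR}_\alpha$ | $\min\{u/\alpha,1\}$ | $2-\alpha$ | in $[2-\alpha,2]$ |
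| Dual power, $n\ge1$ | $1-(1-u)^n$ | at most $2e/(e-1)$ | $\Theta(1)$ |
| PHT | $u^s$ | $K^{1-s}$ | $\Theta(K^{1-s})$ |
| Logarithmic | $2/(2+\log(1/u))$ | $K$ | $K$ |

**Role of Quasi-concavity.** Assumption (A3) cannot be dropped from Corollary 1.

**Proposition 2.** *The functional $\rho=\sup_{\alpha\in(0,1]}\sqrt\alpha\,\mathrm{CVaR}_\alpha$ satisfies (A1) and (A2), and has $\kappa_K\le2$ for all $K$. For $K=2^L$, it has $\mathrm{CR}_K\ge\sqrt L/4$.*

*Proof.* See Appendix E. ∎

## 5 Expected Risk against Oblivious Adversaries

Condition (3) requires low risk on almost every run. One may instead ask only that $\mathbb E[\rho(\mathbf x)]\le c\,\mathbb E[\mathrm{OPT}]+o(1)$. Against adaptive adversaries, the proofs of Theorems 1 and 2 give the same bounds for this criterion. Against oblivious adversaries, the learner can do much better by following a random arm and switching rarely. Each run then mixes only about $\log K$ blocks.

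**Theorem 4 (Expected Risk).** *Consider full information and oblivious adversaries.*

1. *Under (A1)–(A3), there is a policy with $\mathbb E[\rho(\mathbf x)]\le24\,\kappa_{\lceil\log_2K\rceil}\cdot\mathrm{OPT}+o(1)$, uniformly over loss sequences.*
2. *For the PHT with exponent $s$, every uniform guarantee $\mathbb E[\rho(\mathbf x)]\le c\cdot\mathrm{OPT}+o(1)$ has $c\ge\frac12\lfloor\log_2K\rfloor^{1-s}$.*

*Proof.* See Appendix F. ∎

For the PHT, the optimal ratio is thus $\Theta(K^{1-s})$ with high probability and $\Theta((\log K)^{1-s})$ in expectation.

## 6 Concluding Remarks

Under (A1)–(A3), the price of risk aversion in adversarial online learning is determined, up to a factor of $32$, by how much mixing can increase risk. Three questions remain open. We have not optimized the constant, and the exact ratio for CVaR at a fixed level is not determined here. The expected-risk bound is shown to be tight only for the PHT. Finally, Proposition 2 shows that a characterization without (A3) requires a different quantity.

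## Organization of the Appendix

Appendix A proves the two basic lemmas. Appendices B and C prove the lower and upper bounds. Appendix D computes mixture gaps, Appendix E proves the two propositions, and Appendix F treats expected risk.

We use the following formula from [4], valid for bounded $X\ge0$:

$$\mathrm{CVaR}_\alpha(X)=\min_{\theta\ge0}\big\{\theta+\mathbb E(X-\theta)_+/\alpha\big\}. \tag{6}$$

## A Proofs of Lemmas 1 and 2

**Lemma 1.** Let $U$ be uniform on $[0,1]$, and set

$$X=\frac1n\sum_{j=0}^{n-1}\mathbf 1\{U<\bar F(j/n)\},\qquad Y=\frac1n\sum_{j=0}^{n-1}\mathbf 1\{U<\bar G(j/n)\}.$$

Their laws are $F$ and $G$ rounded up to multiples of $1/n$. Hence $\rho(F)\le\rho(X)$ and $\rho(Y)\le\rho(G)+1/n$. By hypothesis, $X\le Y+\frac1n\sum_j\mathbf 1\{U\in J_j\}$ for intervals $J_j$ of length at most $u$. Assumption (A1) then gives $\rho(X)\le\rho(Y)+h(u)$. ∎

**Lemma 2.** By subadditivity, and after adding empty blocks, it suffices to treat $n=k$. Concatenating the $k$ padded blocks gives a vector of length $T$ that is a permutation of $\mathbf x_S$. Its empirical distribution is the uniform mixture of the padded blocks' distributions. Therefore $\rho(\mathbf x_S)\le\kappa_kb$.

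For the second bound, let $v_1\ge\dots\ge v_T$ be the entries of $\mathbf x_S$. For each $r$, some padded block has at least $r/k$ entries of size at least $v_r$. These form a fraction at least $r/T$ of that block, so $v_rh(r/T)\le b$. The entries with ranks in $[2^j,2^{j+1})$ thus contribute risk at most $v_{2^j}h(2^j/T)\le b$. Summing over $j=0,\dots,\lfloor\log_2T\rfloor$ completes the proof. ∎

## B Proof of Theorem 1

Fix $0\le c<\kappa_K$. Choose $F_1,\dots,F_K$ and $p$ such that $M\triangleq\sum_ip_iF_i$ satisfies $\rho(M)>c\max_i\rho(F_i)$. Fix an integer $n$, and split the rounds into $n$ nonempty epochs of length at most $\lceil T/n\rceil$. Let $Y_{t,i}\sim F_i$ be independent.

**An adaptive adversary.** At the start of each epoch, *retire* every arm $i$ that has been selected at least $p_iT$ times. Set $\ell_t(i)=1$ for retired arms and $\ell_t(i)=Y_{t,i}$ for the others.

Let $N_i$ count the selections of arm $i$ before its retirement, so that $N_i\le p_iT+\lceil T/n\rceil$. For $y\in[0,1)$, the quantity

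$$\#\{t:x_t\le y\}-\sum_iN_iF_i([0,y])$$

is a sum of $T$ martingale differences bounded by $1$. It is therefore $o(T)$ in probability, uniformly over policies.

Let $G$ be the empirical distribution of $\mathbf x$. With probability tending to one, $\bar M(j/n)\le\bar G(j/n)+2K/n$ for all $j<n$. Lemma 1 then gives

$$\rho(\mathbf x)\ge\rho(M)-h(2K/n)-1/n. \tag{7}$$

At the start of the last epoch, fewer than $T=\sum_ip_iT$ selections have been made. Hence some arm is never retired. By the law of large numbers applied to all $K$ sequences $(Y_{t,i})_t$, and by Lemma 1, with probability tending to one,

$$\mathrm{OPT}\le\max_i\rho(F_i)+h(1/n)+1/n. \tag{8}$$

By (A2), we can fix $n$ and $\varepsilon>0$ so that (7) and (8) imply the event $\mathcal E\triangleq\{\rho(\mathbf x)>c\,\mathrm{OPT}+\varepsilon\}$. Thus $\mathbb P(\mathcal E)\to1$.

**An oblivious adversary.** There are at most $(n+1)^K$ retirement schedules. For each schedule, run the policy against that fixed schedule, using the same variables $Y_{t,i}$ and the same internal randomness. By induction on $t$, the adaptive run coincides with the run for the schedule that it produces.

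Some fixed schedule therefore has $\mathbb P(\mathcal E)\ge(1-o(1))(n+1)^{-K}$. Averaging over $(Y_{t,i})$ gives a deterministic loss sequence with the same property. Since $n$ does not depend on $T$, condition (3) fails. ∎

## C Proof of Theorem 2

Within a phase, $\lambda$ starts at $-1$ and changes only after alarms. An alarm decreases $\sum_{i\in A}(m_i-\lambda)^{-1}$ at the current $\lambda$, and this sum is increasing in $\lambda$. Hence $\lambda$ is nondecreasing. Since active arms have $m_i<2$,

$$-1\le\lambda<2,\qquad 0<z_i<3,\qquad p_t(i)>\frac1{3K}\qquad(i\in A). \tag{9}$$

Moreover, $z_i$ is nonincreasing except at the alarms of arm $i$.

### C.1 Risk of One Phase

**Lemma 3.** *At any point in a phase, the number $N$ of alarms so far satisfies $N+|A|\le7K$.*

*Proof.* Define

$$\Psi\triangleq K\lambda+\sum_{i\in A}\log(m_i-\lambda)+(K-|A|)\log6.$$

If $A$ becomes empty, keep the last value of $\lambda$. Initially $\Psi=-K$.

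Consider an alarm on arm $I$, first holding $\lambda$ fixed. If $I$ stays active, its term changes from $\log z_I$ to $\log(2z_I)$. If $I$ is removed, the term changes to $\log6>\log(2z_I)$. In both cases $\Psi$ increases by at least $\log2$.

For nonempty $A$, the function $\Psi$ is concave in $\lambda$, with derivative $K-\sum_{i\in A}(m_i-\lambda)^{-1}$. The algorithm's choice of $\lambda$ maximizes it, so recomputing $\lambda$ cannot decrease $\Psi$. Together with (9), this gives

$$-K+N\log2\le\Psi\le2K+K\log6-|A|\log2.$$

Thus $N+|A|\le K(3+\log6)/\log2<7K$. ∎

Let $S$ be the set of rounds without an alarm in a phase with budget $b$. It is the disjoint union of the following sets:

- the rounds in each alarm buffer, excluding the last one;
- the rounds in each buffer emptied without an alarm;
- the rounds in each buffer still open when the phase ends.

Each of these sets is empty or passed the risk test when its last entry was added. Each is therefore a $(B,b)$-block. Only active arms have open buffers, so Lemma 3 bounds the first and third kinds together by $7K$. There are at most $T/B=K$ of the second kind. Lemma 2 yields

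$$\rho(\mathbf x_S)\le8\kappa b. \tag{10}$$

### C.2 Validity of Removals

**Lemma 4.** *Let $\Delta\triangleq\frac{3K}{2T}\log\frac{KT}\delta$. With probability at least $1-\delta$, whenever an arm $i$ is removed in a phase with budget $b$,*

$$b<\rho(\boldsymbol\ell^i)+h(\Delta)+1/T.$$

*Proof.* Fix $i$ and $y\in\{0,1/T,\dots,(T-1)/T\}$. Let

$$Z_t\triangleq\frac{\mathbf 1\{I_t=i,\ \ell_t(i)>y\}}{p_t(i)},$$

with $Z_t=0$ when $i$ is inactive. By (9), $0\le Z_t\le3K$. Given the past and $\ell_t$, its expectation is at most $\mathbf 1\{\ell_t(i)>y\}$. Since $e^a\le1+2a$ on $[0,1]$, the process

$$\exp\Big(\frac1{3K}\sum_{\tau\le t}\big(Z_\tau-2\cdot\mathbf 1\{\ell_\tau(i)>y\}\big)\Big)$$

is a supermartingale. Let $G_i$ be the empirical distribution of $\boldsymbol\ell^i$. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $i$ and $y$,

$$\frac1{2T}\sum_{t=1}^TZ_t\le\bar G_i(y)+\Delta. \tag{11}$$

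Assume (11), and suppose that arm $i$ is removed in a phase with budget $b$. Let $\zeta_1,\dots,\zeta_r$ be its score increments in that phase, so that $m\triangleq\sum_k\zeta_k\ge2$. Let $S_k$ be the rounds in its $k$-th alarm buffer, and let $H_k$ be the distribution of that buffer after padding. Each $H_k$ has risk greater than $b$. By (A3), so does

$$H\triangleq\sum_k\frac{\zeta_k}{m}H_k.$$

The value $z_i$ is nonincreasing while a buffer fills, so $1/p_t(i)\ge K\zeta_k$ for $t\in S_k$. The sets $S_k$ are disjoint and $KB=T$. Therefore

$$\bar H(y)=\sum_k\frac{\zeta_k}{mB}\,\#\{t\in S_k:\ell_t(i)>y\}\le\frac1{mT}\sum_{t=1}^TZ_t\le\bar G_i(y)+\Delta.$$

Lemma 1 with $n=T$ completes the proof. ∎

### C.3 Summing over Phases

Let $\eta\triangleq h(11K\log(KT/\delta)/T)$. Then $h(\Delta)\le\eta$ and $1/T\le h(1/T)\le\eta$.

The budget doubles only after every arm has been removed. On the event of Lemma 4, the last budget is thus at most $2(\mathrm{OPT}+2\eta)$. This also holds if there is only one phase. The budgets sum to at most $4(\mathrm{OPT}+2\eta)$. By (10) and subadditivity, the rounds without alarms contribute at most $32\kappa(\mathrm{OPT}+2\eta)$.

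No alarm can occur once $b\ge1$. By Lemma 3, the total number of alarm rounds is at most $7K\lceil\log_2T\rceil\le11K\log(KT)$. These rounds contribute at most $\eta$. Adding the two contributions proves (4). ∎

## D Proof of Theorem 3

**The formula.** By homogeneity, we may allow any bounded support in (2) and require $\rho_h(F_i)\le1$. Let $U$ be uniform on $[0,1]$, and define $E_u\triangleq\mathbf 1\{U<u\}/h(u)$, which has risk $1$.

Set $v_i=1/h(u_i)$ and $v_{K+1}=0$. The $p$-mixture of the laws of $E_{u_1},\dots,E_{u_K}$ has tail $\sigma_i$ on $[v_{i+1},v_i)$. Its risk is $\sum_i(v_i-v_{i+1})h(\sigma_i)$, which equals the sum in (5).

For the converse, we use the standard reduction of a Lorentz norm to indicators. A finitely supported $F_i$ is the law of some $X_i=\sum_kc_k\mathbf 1\{U<w_k\}$, where $c_k\ge0$ and $\sum_kc_kh(w_k)=\rho_h(F_i)\le1$. Thus $X_i$ is a convex combination of $0$ and variables of the form $E_u$.

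Let $I\sim p$ be independent of $U$. The risk of the mixture is $\rho_h(\sum_i\mathbf 1\{I=i\}X_i)$, which is convex and monotone in each $X_i$. We can therefore replace the $X_i$, one at a time, by variables $E_u$ without decreasing it. General distributions follow by rounding up to a grid and letting its mesh tend to zero.

**CVaR.** Example 1 gives $\kappa_K\ge2-\alpha$. For $\theta=1-\alpha$, we have $\mathbb E(E_u-\theta)_+\le u/h(u)=\alpha$ when $u\le\alpha$, and $\mathbb E(E_u-\theta)_+=u\alpha\le\alpha$ otherwise. This bound is preserved by mixing, so (6) gives $\kappa_K\le\theta+1=2-\alpha$.

**Dual power.** We have $(1-1/e)\min\{nu,1\}\le h(u)\le\min\{nu,1\}$. Comparison with $\mathrm{CVaR}_{1/n}$ gives $\kappa_K\le2e/(e-1)$.

**PHT and the logarithmic distortion.** For uniform $p$, the $i$-th term of (5) is at least $[h(u_i/K)-h(u_{i-1})]/h(u_i)$, where $u_0=0$. Choosing $u_K,u_{K-1},\dots,u_1$ successively, each sufficiently small relative to the previous one, gives

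$$\kappa_K\ge K\limsup_{u\downarrow0}\frac{h(u/K)}{h(u)}. \tag{12}$$

For the PHT, the right side is $K^{1-s}$. Subadditivity of $u^s$ bounds (5) by $\sum_ip_i^s\le K^{1-s}$, so equality holds.

The function $h(u)=2/(2+\log(1/u))$ is concave because $u(2+\log(1/u))^2$ increases on $(0,1]$. For this function, the right side of (12) is $K$, and $\kappa_K\le K$ always holds. ∎

## E Proofs of Propositions 1 and 2

### E.1 Proof of Proposition 1

**The ratio $K$.** In round $t$, select an arm minimizing $\rho(\boldsymbol\ell^i_{[t-1]})$. Let $t_i$ be the last round in which arm $i$ is selected. Its earlier selections contribute risk at most

$$\rho(\boldsymbol\ell^i_{[t_i-1]})=\min_j\rho(\boldsymbol\ell^j_{[t_i-1]})\le\mathrm{OPT}.$$

Hence $\rho(\mathbf x)\le K\cdot\mathrm{OPT}+h(K/T)$.

**The ratio $2$ for CVaR.** Let $\mathcal A=[K]\times\{0,1/T,\dots,1\}$. For $a=(i,\theta)\in\mathcal A$, define

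$$r_t(a)\triangleq\frac{(\ell_t(i)-\theta)_+}{\alpha T},\qquad C_t(a)\triangleq\theta+\sum_{\tau\le t}r_\tau(a).$$

Draw $a_t=(I_t,\theta_t)$ from $P_t(a)\propto e^{-\sqrt T\,C_{t-1}(a)}$. By (6), with the minimizer rounded up, $\min_aC_t(a)\le\mathrm{OPT}+1/T$ for every $t$.

Let $W_t=\sum_ae^{-\sqrt T\,C_t(a)}$. Hoeffding's lemma gives

$$\log\frac{W_t}{W_{t-1}}\le-\sqrt T\sum_aP_t(a)r_t(a)+\frac1{8\alpha^2T}.$$

Since $W_0\le|\mathcal A|$ and $W_T\ge e^{-\sqrt T(\mathrm{OPT}+1/T)}$, we obtain $\sum_{t,a}P_t(a)r_t(a)\le\mathrm{OPT}+o(1)$. By Azuma's inequality, for each $\varepsilon>0$ we have $\sum_tr_t(a_t)\le\mathrm{OPT}+\varepsilon$ with probability tending to one.

Except with probability at most $T|\mathcal A|e^{-\varepsilon\sqrt T}$, every round also satisfies

$$\theta_t\le C_{t-1}(a_t)\le\min_aC_{t-1}(a)+\varepsilon.$$

Applying (6) with $\theta=\max_t\theta_t$ gives

$$\mathrm{CVaR}_\alpha(\mathbf x)\le\max_t\theta_t+\sum_tr_t(a_t)\le2\,\mathrm{OPT}+2\varepsilon+1/T.\qquad∎$$

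### E.2 Proof of Proposition 2

Assumption (A1) is immediate, and $h(u)=\sqrt u$. Define $w(F)\triangleq\sup_{y>0}y\sqrt{\bar F(y)}$. Taking $\alpha=\bar F(y)$ shows that $w\le\rho$. The upper quantile at level $a$ is at most $w/\sqrt a$, and integrating gives $\rho\le2w$. Since $w^2$ is convex in $F$, we get $\kappa_K\le2$.

For $j\in[K]$, let $v_j=2^{-j}$ and $q_j=4^{j-K}/2$. For $S\subseteq[K]$, let $F_S$ put mass $q_j$ at $v_j$ for each $j\in S$, and its remaining mass at $0$.

Index the arms by $\{0,1\}^L$, use $L$ equal epochs, and set $S_1=[K]$. In epoch $k$, split $S_k$ into its lower and upper halves. Each arm draws independent losses from the distribution of the half indicated by its $k$-th bit. Let $S_{k+1}$ be a half whose arms the learner selects in at least half of the epoch's rounds.

At the end, $S_{L+1}=\{j\}$ for some $j$. By the martingale law of large numbers, with probability tending to one the learner incurs $v_j$ with frequency at least $q_j/2-o(1)$. Hence $\rho(\mathbf x)\ge2^{-K-1}-o(1)$.

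One arm uses the set $S_k\setminus S_{k+1}$ in every epoch $k$. These sets are disjoint, so this arm incurs each $v_{j'}$ with frequency at most $q_{j'}/L+o(1)$. Since $q_1+\dots+q_{j'}\le\frac43q_{j'}$, its value of $w$ is at most $2^{-K}/\sqrt L+o(1)$. Thus $\mathrm{OPT}\le2^{1-K}/\sqrt L+o(1)$, which gives the ratio $\sqrt L/4$.

There are only $2^L$ schedules, so the coupling in Appendix B extends the bound to oblivious adversaries. ∎

## F Proof of Theorem 4

### F.1 Upper Bound

Let $L=\lceil\log_2K\rceil$ and $B=T/L$. Use phases with budgets $1/T,2/T,4/T,\dots$.

Within a phase, append every loss of every arm to that arm's buffer. *Close* and empty the buffer when its risk, after padding to length $B$, exceeds $b$, or when it has $B$ entries. Let $n_i$ count the closings of arm $i$ in the phase. End the phase and reset all buffers when $\min_in_i=2L$. The phases depend only on the loss sequence.

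**Budgets.** At most $L$ closings of an arm involve a full buffer. In a completed phase, each arm therefore has $L$ disjoint buffers whose padded risks exceed $b$. Their concatenation has length $T$ and, by (A3), has risk greater than $b$. It is a permutation of a restriction of $\boldsymbol\ell^i$, so $\mathrm{OPT}>b$. Consequently, there are $O(\log T)$ phases, and their budgets sum to at most $4\,\mathrm{OPT}+2/T$.

**Arm selection.** Let $W_t=\sum_i2^{-n_i}$ and $P_t(i)=2^{-n_i}/W_t$, with counts taken before round $t$. Start each phase from a uniformly random arm. When the followed arm's buffer closes in round $t$, redraw from $P_{t+1}$ with probability $1/2$. In all other cases, keep the arm. This is the coupling of [15].

Suppose that $I_t\sim P_t$, and let $g_t$ be the probability that the followed arm's buffer closes in round $t$. Then $W_{t+1}=(1-g_t/2)W_t$, and

$$\mathbb P(I_{t+1}=i)=\frac{W_{t+1}}{W_t}P_{t+1}(i)+\frac{g_t}2P_{t+1}(i)=P_{t+1}(i).$$

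By induction, $I_t\sim P_t$ throughout the phase. The total weight starts at $K$ and remains at least $2^{-2L}$. The number $N$ of closings on the followed arm therefore satisfies

$$\mathbb E[N]=\sum_tg_t\le2(\log K+2L\log2)\le5L.$$

**Risk.** Delete these $N$ rounds. The rest of the phase splits into at most $N+1$ stretches, each contained in a buffer that passed the risk test. By monotonicity, each stretch is a $(B,b)$-block. Lemma 2 bounds their expected total risk by $(\mathbb E[N]/L+1)\kappa_Lb\le6\kappa_Lb$.

The expected number of deleted rounds over all phases is $O(L\log T)$. By Markov's inequality and (A2), their expected risk is $o(1)$. Summing over the budgets proves part 1. ∎

### F.2 Lower Bound

We may assume that $K=2^L$, since additional arms can always lose $1$. Fix $\gamma\in(0,1)$. Let $F_i$ put mass $\gamma^{(K-i)/s}$ at $\gamma^{i-1}$ and its remaining mass at $0$. Every $F_i$ has risk $b\triangleq\gamma^{K-1}$. For any probability vector $q$, integrating (1) over the intervals $[\gamma^i,\gamma^{i-1})$ gives

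$$\rho\Big(\sum_iq_iF_i\Big)\ge(1-\gamma)\,b\sum_iq_i^s. \tag{13}$$

Use $L$ equal epochs. After each epoch, including the last, retire a uniformly random half of the remaining arms. Retired arms lose $1$, and each other arm $i$ draws independent losses from $F_i$. One arm is never retired, so $\mathbb E[\mathrm{OPT}]\le b+o(1)$.

Reveal the retired arms at the start of each epoch. By monotonicity and full information, we may assume that the learner never selects them. Let $q_i$ be the fraction of all rounds in which it selects arm $i$. The martingale argument of Appendix B gives

$$\mathbb E[\rho(\mathbf x)]\ge\mathbb E\Big[\rho\Big(\sum_iq_iF_i\Big)\Big]-o(1).$$

Let $TQ_k$ count the selections in epoch $k$ of arms that are retired immediately after that epoch. Then $Q_k\le1/L$ and $\mathbb E[Q_k]=1/(2L)$. The sets retired after different epochs are disjoint, so

$$\sum_iq_i^s\ge\sum_{k=1}^LQ_k^s\ge L^{1-s}\sum_{k=1}^LQ_k.$$

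Combining this with (13) gives $\mathbb E[\rho(\mathbf x)]\ge\frac12(1-\gamma)\,bL^{1-s}-o(1)$. Averaging the assumed guarantee over this random loss sequence, and letting $T\to\infty$ and then $\gamma\to0$, proves part 2. ∎
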